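# Beyond finite fields: weight matrices that look IID can also be multiplied in subquadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense random weight matrices are convenient to analyse but cost about $n^2$ operations to apply. Over finite fields this cost can be avoided with *trapdoored* matrices, which no efficient test can tell from random ones. We give such a construction for IID entries and ordinary arithmetic. Assuming that Learning Parity with Noise (LPN) is subexponentially hard at some constant noise rate, we sample $n\times n$ matrices that are indistinguishable from IID sign matrices and can be multiplied exactly by any vector in time $n^{2-\Omega(1/\log\log n)}$. The same holds for ternary, uniform, Gaussian and heavy-tailed entries. Under a less studied hypothesis on noisy polynomials, the time becomes $n^{2-\Omega(1)}$. Under a quantitatively stronger form of LPN, a matrix that looks IID can even be the sum of a real matrix of rank $n^{o(1)}$ and a sparse matrix. This makes robust PCA without incoherence hard on average.

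## 1 Introduction

Random features, sketches and freshly initialized networks are usually analysed with IID weights. To save time, these weights are often replaced by structured matrices (Ailon & Chazelle, 2009; Le et al., 2013), and each property of interest must then be proved again. Vaikuntanathan & Zamir (2026) and Braverman & Newman (2025) proposed a general alternative. If a fast matrix is computationally indistinguishable from a random one, then every efficiently observable property transfers at once. They built such matrices over finite fields from LPN. The real-valued candidate of Vaikuntanathan & Zamir rests on a new conjecture and imitates only rotation-invariant ensembles.

In this paper, we construct real trapdoored matrices from LPN, for a class of entry distributions that includes random signs and the usual initialization schemes. To our knowledge, this is the first real-valued construction from LPN. It is also the first, from any standard assumption, for IID entries that are not Gaussian.

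**Why do sign matrices need a separate construction?** A trapdoor modulo 2 gives the parities of the coordinates of $Wx$, whereas a learning algorithm needs their leading digits. Enlarging the modulus does not help, because the entries then become as large as the modulus. Sums and products of sparse real matrices tend to have bell-shaped entries, while a sign matrix must satisfy $n^2$ exact constraints. We instead arrange for almost every entry to be determined by a few noiseless parities. Such a matrix has small entries and also has low rank modulo a large power of two.

### 1.1 Related work

**Fast random matrices.** Table lookup speeds up multiplication by a sign matrix by logarithmic factors (Liberty & Zucker, 2009). Larsen & Williams (2017) save a factor $2^{\Omega(\sqrt{\log n})}$ in amortized time over the Boolean semiring, where one only decides whether a sum is nonzero. Universality theorems such as that of Dudeja et al. (2022) cover specific families of algorithms. The real candidate mentioned above is a short Kac's walk, which Pillai et al. (2026) show to fool restricted classes of tests. The recent trapdoored matrices of Hhan & Lee (2026) and Braverman et al. (2026) are over finite fields.

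**Techniques.** Generating LPN noise from few random bits goes back to Blum et al. (1993). Ding et al. (2025) derandomize the noise recursively to build low-depth pseudorandom functions. Our recursion has a different aim: at any constant noise rate, it must read only $O(k)$ parities to reach error $2^{-k}$. We achieve this with the interval algorithm of Han & Hoshi (1997) and a coupling argument.

Counting through modulus amplification (Beigel & Tarui, 1994) and rectangular matrix multiplication (Coppersmith, 1982) follows Chan & Williams (2016). The interpolation behind Theorem 2 is that of Alman & Williams (2017). Alekhnovich (2003) studied pseudorandom sparse plus low-rank matrices over $\mathbb F_2$.

### 1.2 Organization of the paper

Section 2 states the assumptions and the two theorems. Section 3 gives examples and consequences for learning, and Section 4 lists what remains open. Appendices A and B prove the theorems, using published results recalled in Appendix C. Appendix D discusses the noisy polynomial hypothesis.

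## 2 Fast multiplication in the pseudorandom regime

Logarithms are in base 2, and $\tilde O$ hides powers of $\log n$. Running times refer to a word RAM. Matrix and vector entries are fixed-point numbers with $O(\log n)$ bits, which we rescale to integers. A quantity is *negligible* if it is $n^{-\omega(1)}$. Two random objects are *indistinguishable* if every family of circuits of size $\mathrm{poly}(n)$ separates them with negligible advantage.

**Definition 1 (Noisy polynomial hypothesis).** Fix an integer $D\ge1$ and a rational $\eta\in(0,1/2)$, and let $\log n\le m\le\mathrm{polylog}(n)$. Draw independently

- uniform points $a_1,\dots,a_n\in\mathbb F_2^m$,
- a uniform multilinear polynomial $p$ over $\mathbb F_2$ of degree at most $D$,
- Bernoulli$(\eta)$ bits $e_1,\dots,e_n$.

The hypothesis $\mathrm{LPN}(D,m,\eta)$ states that $(a_i,\,p(a_i)\oplus e_i)_{i\le n}$ is indistinguishable from the same points with uniform labels.

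The case $D=1$ is ordinary LPN, since a random constant can be added to all labels. We say that *LPN has exponent $\beta\in(0,1)$* if, for some constant $\eta$, circuits of size $2^{m^\beta}$ with that many samples have advantage at most $2^{-m^\beta}$ in every large dimension $m$. The standard subexponential LPN assumption is that this holds for some $\beta>0$. The algorithm of Blum et al. (2003) takes time $2^{O(m/\log m)}$, which is consistent with every $\beta<1$. Exponent $\beta$ implies $\mathrm{LPN}(1,\lceil\log^\alpha n\rceil,\eta)$ for every $\alpha>1/\beta$.

**Definition 2 (Tame distribution).** A law $\mu=\mu_n$ on $O(\log n)$-bit integers is *tame* if there is a constant $C_0$ with the following property. For every integer $1\le k\le\log n$, there are $q=O(\log n)$ functions $\Phi_r:\{0,1\}^{C_0k}\to\mathbb Z$ with $O(\log n)$-bit values and a randomized map $\Psi$, all computable in time $\mathrm{poly}(n)$, such that for independent uniform $u_1,\dots,u_q$:

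(i) $\Psi(u_1,\dots,u_q)$ has law $\mu$, up to negligible error in total variation;

(ii) $\Psi(u_1,\dots,u_q)=\sum_r\Phi_r(u_r)$ with probability at least $1-2^{-k}$.

For random signs, take $q=1$ and let both $\Psi$ and $\Phi_1$ map $u$ to $(-1)^{\text{first bit of }u}$. Section 3.1 gives further examples.

### 2.1 The pseudorandom regime for matrix–vector products

**Theorem 1 (Fast matrices that look IID).** *Assume $\mathrm{LPN}(D,m,\eta)$ and let $\mu$ be tame. There are a constant $c>0$ and a polynomial-time sampler of an $n\times n$ matrix $W$ and a key such that, with*
$$k=\left\lfloor\frac{c\,\log n}{\log(2m/\log n)}\right\rfloor,$$

*(i) $W$ is indistinguishable from a matrix with IID entries of law $\mu$;*

*(ii) except with negligible probability over the sampling, a deterministic algorithm holding the key computes $Wx$ and $W^\top x$ exactly, for every $x$, in time $\tilde O(n^2/2^k)$.*

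Substituting for $m$ gives the following bounds.

| Assumption | $m$ | Time |
|---|---|---|
| LPN has some exponent $\beta>0$ | $\mathrm{polylog}(n)$ | $n^{2-\Omega(1/\log\log n)}$ |
| LPN has security $2^{\Omega(m/\log m)}$ | $\log n\,(\log\log n)^2$ | $n^{2-\Omega(1/\log\log\log n)}$ |
| $\mathrm{LPN}(D,\lceil K\log n\rceil,\eta)$ for some constants $D,K,\eta$ | $O(\log n)$ | $n^{2-\Omega(1)}$ |

The last assumption requires $D\ge2$ and is less established than the other two.

### 2.2 The pseudorandom regime for sparse plus low-rank matrices

The algorithm of Theorem 1 uses modular reduction, which is not a linear operation. When the LPN exponent exceeds $1/2$, linear algebra over the reals suffices.

**Theorem 2 (Sparse plus low-rank matrices that look IID).** *Assume that LPN has exponent $\beta>1/2$. Let $0<\gamma<2-1/\beta$, and let $\mu$ be tame. One can sample in polynomial time matrices $W=L+S$ such that:*

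*(i) $W$ is indistinguishable from a matrix with IID entries of law $\mu$;*

*(ii) $L$ has rank $n^{o(1)}$ over $\mathbb R$;*

*(iii) except with negligible probability, $S$ has at most $n^2\,2^{-(\log n)^\gamma}$ nonzero entries.*

The entries of $L$ and $S$ are rational, and they may be large on the support of $S$.

## 3 Pseudorandom weights in practice

### 3.1 Examples of tame distributions

**Binary, ternary and quantized weights.** Let $\mu$ have a constant number $s$ of atoms, with efficiently computable masses. Sample it by inverting its distribution function at a uniform real number whose leading bits are $u_1$. These bits determine the outcome except with probability $s2^{-C_0k}$, which is at most $2^{-k}$ when $C_0\ge1+\log s$.

**Uniform, Gaussian and heavy-tailed weights.** Take a density $f$ of bounded total variation $\mathrm{TV}(f)$, with tails $O(t^{-\alpha})$ for some $\alpha>0$ and an efficiently computable distribution function. Condition it on $[-n^C,n^C)$ and round down to $C\lceil\log n\rceil$ binary places, for an integer $C\ge2$.

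Cut the line into dyadic cells of length $\delta=2^{-k-O(1)}$. Choose a cell by inversion, and then a uniform grid point inside it. The resulting law is within $O(\delta\,\mathrm{TV}(f))\le2^{-k-1}$ of the target. Both laws have support of polynomial size, so a maximal coupling is efficiently computable. This coupling defines $\Psi$.

All but $2^{-k-2}$ of the mass lies in $2^{O(k)}$ consecutive cells. Hence $O(k)$ random bits determine the cell except with probability $2^{-k-1}$. Its left endpoint is one summand $\Phi_r$, and each bit of the offset is another.

### 3.2 Implications of pseudorandomness

**Networks and random features.** Consider any polynomial-time experiment on a network, such as training it and recording a bounded test loss. By a hybrid argument, replacing its IID matrices with independent samples from Theorem 1 changes the expected outcome negligibly. No smoothness assumption is needed, and depth and training time may be polynomial. The faster products are available wherever the random matrix stays fixed, as in random features, reservoirs, sketches and frozen layers with low-rank updates.

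**Robust PCA.** Under incoherence conditions, a low-rank matrix can be recovered from sparse corruptions in polynomial time (Candès et al., 2011). Without them, even a very weak form of recovery is hard on a samplable distribution.

**Corollary 1.** *Under the assumption of Theorem 2, there is a samplable distribution of sign matrices that, except with negligible probability, equal a real matrix of rank $n^{o(1)}$ outside a $2^{-(\log n)^\gamma}$ fraction of entries. No polynomial-time algorithm finds, with non-negligible probability, a rational matrix of rank at most $n/100$ that has the right sign on 90% of the entries.*

*Proof.* A matrix of rank at most $\rho=\lfloor n/100\rfloor$ has entries that are quadratic in $2n\rho$ variables. By Lemma 2, such matrices have at most $(8en/\rho)^{2n\rho}\le2^{0.23n^2}$ sign patterns. Each pattern agrees on 90% of the entries with at most $2^{0.47n^2}$ sign matrices. A uniform sign matrix therefore has a solution with probability $2^{-\Omega(n^2)}$. Solutions can be checked in polynomial time, so a successful algorithm would contradict Theorem 2(i). ∎

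## 4 Conclusion

Under LPN, IID weights can be imitated by matrices with exact subquadratic multiplication. The algorithms are asymptotic and we do not claim that they are practical. We also fall short of the almost linear time known over finite fields. From ordinary LPN our saving exceeds every power of $\log n$ but is still $n^{o(1)}$, and our polynomial saving needs the higher-degree hypothesis. Obtaining a polynomial saving for sign matrices from ordinary LPN remains open.

## A Proof of Theorem 1: fast multiplication in the pseudorandom regime

Steps 1–3 hold for every integer $1\le k\le0.05\log n$. Implicit constants depend on $D$, $\eta$ and $\mu$.

### A.1 Step 1: A noise generator that forgets its seed

A *stream* is an infinite bit sequence, which we also read as a real number in $[0,1)$. We ignore the null set of eventually constant streams.

Define nested half-open intervals $I_e$ for finite words $e$. Set $I_\emptyset=[0,1)$, and split $I_e$ into a left part $I_{e0}$ and a right part $I_{e1}$ in proportions $1-\eta$ and $\eta$. Let $\nu(y)$ be the stream all of whose prefixes $e$ satisfy $y\in I_e$. If $y$ is uniform, then $\nu(y)$ has IID Bernoulli$(\eta)$ bits.

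Let $\tau_j(y)$ be the least $t$ such that the dyadic interval given by the first $t$ bits of $y$ lies in a single $I_e$ with $e\in\{0,1\}^j$. These $t$ bits then determine the first $j$ bits of $\nu(y)$. Put
$$H=2\log\big(\sqrt\eta+\sqrt{1-\eta}\big)\in(0,1).$$
If $\tau_j(y)>t$, then $y$ is within $2^{-t}$ of an endpoint of its interval. For uniform $y$ and integers $t\ge0$, it follows that
$$\mathbb P(\tau_j>t)\le\sum_{e\in\{0,1\}^j}\min(|I_e|,2^{1-t})\le2^{(1-t)/2}\sum_{e\in\{0,1\}^j}|I_e|^{1/2}=2^{(1+Hj-t)/2}.\tag{1}$$

Take independent uniform streams $y_0,y_0',c_1,\dots,c_\ell$, and run two chains with the same inputs:
$$y_t=c_t\oplus\nu(y_{t-1}),\qquad y_t'=c_t\oplus\nu(y'_{t-1}).\tag{2}$$
To evaluate a chain *lazily*, we produce the next bit of $y'_t$ by reading the next bit of $c_t$ and requesting bits of $y'_{t-1}$ until the next bit of $\nu(y'_{t-1})$ is determined.

**Proposition 1.** *For all integers $b,k\ge1$ there are $\ell,h=O(b+k)$ such that:*

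*(a) the first $b$ bits of $y_\ell$ and $y'_\ell$ agree with probability at least $1-2^{-k}$;*

*(b) with probability at least $1-2^{-k}$, lazy evaluation of the first $b$ bits of $y'_\ell$ reads at most $h$ bits of $y_0',c_1,\dots,c_\ell$ in total.*

*Proof of (a).* For $t\ge1$, the difference $y_t\oplus y'_t$ is determined by the previous round, while $c_t$ is fresh. Hence $y_t$ is uniform conditionally on this difference. The same is true for $t=0$.

Let $\Lambda_t$ be the length of the common prefix of $y_t$ and $y_t'$, and condition on a difference with $\Lambda_t=d<\infty$. If $\tau_j(y_t)\le d$, then $\Lambda_{t+1}\ge j$. With $g=(1-H)/2$, inequality (1) gives
$$\mathbb P(\Lambda_{t+1}<d+s)\le2^{(1+Hs)/2}\,2^{-gd}.\tag{3}$$

With probability $2^{-d}$, both streams lie in $[0,2^{-d})$. Given this event, each is uniform on that interval. Each therefore lies in $I_{0^{d+1}}=[0,(1-\eta)^{d+1})$ with probability at least $1-\eta$. Thus
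$$\mathbb P(\Lambda_{t+1}\ge d+1)\ge(1-2\eta)2^{-d}.\tag{4}$$

Choose positive integers $s$ and $d_0$ with $2^{-gs}\le1/4$ and $2^{(1+Hs)/2}2^{-gd_0}\le1/8$. Set $\theta=(1-2\eta)2^{-d_0}$ and
$$\varphi(d)=\begin{cases}2-\theta^{\,d_0-d},&d\le d_0,\\ 2^{-g(d-d_0)},&d\ge d_0,\end{cases}\qquad\varphi(\infty)=0.$$
This function is decreasing and satisfies $2^{-d}\le\varphi(d)<2$.

If $d<d_0$, the probability in (4) is at least $2\theta$, so
$$\mathbb E\varphi(\Lambda_{t+1})\le2-2\theta\cdot\theta^{\,d_0-d-1}=\varphi(d)-\theta^{\,d_0-d}.$$
If $d\ge d_0$, inequality (3) gives
$$\mathbb E\varphi(\Lambda_{t+1})\le2\,\mathbb P(\Lambda_{t+1}<d+s)+\varphi(d+s)\le\varphi(d)/2.$$
Equal streams remain equal. In every case the potential contracts by the constant factor $\kappa=1-\theta^{d_0}/2$. By Markov's inequality,
$$\mathbb P(\Lambda_\ell<b)\le2\kappa^\ell/\varphi(b)\le2^{b+1}\kappa^\ell,$$
which is at most $2^{-k}$ for some $\ell=O(b+k)$.

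*Proof of (b).* Put $J_\ell=b$ and $J_{t-1}=\tau_{J_t}(y'_{t-1})$. Lazy evaluation reads the first $J_t$ bits of $c_t$ and the first $J_0$ bits of $y_0'$.

The streams $y'_0,\dots,y'_\ell$ are independent and uniform, so $y'_{t-1}$ is independent of $J_t,\dots,J_\ell$. Let $Z_t=(J_{t-1}-HJ_t)_+$. Conditionally on $J_t,\dots,J_\ell$, inequality (1) gives $\mathbb P(Z_t>z)\le2^{1-z/2}$ for all real $z\ge0$. Integrating this tail gives $\mathbb E\,2^{Z_t/4}\le3$ under the same conditioning. Consequently
$$\mathbb P\Big(\sum_{t=1}^\ell Z_t>8\ell+4k\Big)\le3^\ell2^{-2\ell-k}\le2^{-k}.$$
Summing $J_{t-1}\le HJ_t+Z_t$ yields $(1-H)\sum_{t=0}^\ell J_t\le b+\sum_tZ_t$. We may therefore take $h=\lceil(b+8\ell+4k)/(1-H)\rceil$. ∎

### A.2 Step 2: The sampler and its pseudorandomness

Apply Proposition 1 with $b=C_0k$, so that $\ell,h=O(k)$. Draw uniform points $a_1,\dots,a_n\in\mathbb F_2^m$, one for each row. Then perform the following independently for each $r\le q$, always with the same points.

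1. For every column $j$, draw independent uniform polynomials $p_{j,t,s}$ of degree at most $D$, for $t\le\ell$ and $s\le h$.
2. For every entry $(i,j)$, let $c_t$ begin with $p_{j,t,1}(a_i),\dots,p_{j,t,h}(a_i)$ and continue with fresh uniform bits.
3. Run the first chain in (2) from a fresh uniform $y_0$. Let $u^{(r)}_{ij}$ be the first $b$ bits of $y_\ell$.

Finally, set $W_{ij}=\Psi(u_{ij}^{(1)},\dots,u_{ij}^{(q)})$, with fresh coins for $\Psi$.

This sampler runs in polynomial time. The bits of $y_t$ beyond position $h$ are masked by fresh bits, so they can be drawn directly when needed. By (1), cutting every stream after $n$ bits changes the output with negligible probability.

To prove (i), let *hybrid $t$* be the experiment in which all streams $y_t$, over all entries and all $r$, are independent and uniform, and the later rounds are run as above. Hybrid $0$ is the sampler. By Definition 2(i), hybrid $\ell$ produces IID entries of law $\mu$, up to negligible error.

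In hybrid $t-1$, the streams $y_{t-1}$ are used only through $\nu(y_{t-1})$. These noise bits are IID Bernoulli$(\eta)$ and independent of all points and polynomials. Fix $r$, a column $j$ and a position $s\le h$. As $i$ varies, the $s$-th bits of $y_t$ form a label vector
$$\big(p_{j,t,s}(a_i)\oplus e_i\big)_{i\le n},$$
whose polynomial and noise appear nowhere else. Given the points and this vector, the rest of the experiment can be simulated in polynomial time.

By Definition 1, we may replace the $qnh$ label vectors by uniform ones, one at a time. The positions beyond $h$ are already uniform, so the result is hybrid $t$. There are $qnh\ell=\mathrm{poly}(n)$ replacements in total, which proves (i).

### A.3 Step 3: Reduction to shallow decision trees

For each $r$ and each column $j$, draw a uniform word of $h$ bits to serve as the prefix of $y_0'$. Given $a\in\mathbb F_2^m$, lazily evaluate the first $b$ bits of $y'_\ell$, using $p_{j,t,s}(a)$ as the $s$-th bit of $c_t$. If more than $h$ reads would be needed, output $0^b$. Call the result $T^{(r)}_j(a)$.

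The procedure never reads past position $h$ of any stream. It is therefore a decision tree of depth at most $h$ whose queries are polynomials of degree at most $D$ in $a$. Define
$$\widetilde W_{ij}=\sum_{r\le q}\Phi_r\big(T_j^{(r)}(a_i)\big).$$

Condition on the points. The polynomials have independent uniform constant terms, so for any single entry the streams have exactly the law in Proposition 1. That proposition and Definition 2(ii) give
$$\mathbb P(W_{ij}\ne\widetilde W_{ij})\le\delta:=(2q+1)2^{-k}.$$
Given the points, the columns are independent. Their fractions of disagreeing entries lie in $[0,1]$ and have mean at most $\delta$. By the Chernoff bound,
$$\#\{(i,j):W_{ij}\ne\widetilde W_{ij}\}\le2\delta n^2=\tilde O(n^2/2^k)\tag{5}$$
except with probability $e^{-\delta n/3}$, which is negligible.

We will use one further property of these trees. A leaf reached by the answers $p_1(a)=v_1,\dots,p_{h'}(a)=v_{h'}$ has indicator
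$$2^{-h'}\prod_{s\le h'}\big(1+(-1)^{p_s(a)+v_s}\big).$$
Expand the product and sum over the leaves. For any integer-valued function $F$ of the output of a tree, we obtain
$$2^hF(a)=\sum_{p\in\mathcal P}\lambda_p(-1)^{p(a)},\qquad\lambda_p\in\mathbb Z,\quad|\mathcal P|\le4^h,\quad\deg p\le D.\tag{6}$$

### A.4 Step 4: Low rank modulo a power of two

Write the positive and negative parts of each $\Phi_r$ in binary. This expresses $\widetilde W$ as a combination of $O(\log^2n)$ Boolean matrices, with coefficients that are signed powers of two. Each of them has the form $M_{ij}=F_j(a_i)$, where $F_j:\{0,1\}^m\to\{0,1\}$ satisfies (6). Put
$$\Delta=D(h+k),\qquad R=\sum_{d\le\Delta}\binom md.$$

**Proposition 2.** *For each such $M$, one can compute in time $\mathrm{poly}(n,R)$ matrices $U\in\{0,1\}^{n\times R}$ and $V\in\{0,\dots,2^k-1\}^{R\times n}$ with $M\equiv UV\pmod{2^k}$.*

*Proof.* Every integer-valued function on $\{0,1\}^m$ has a unique multilinear expansion in the monomials $a^A=\prod_{l\in A}a_l$, and its coefficients are integers. If $p$ is the sum over $\mathbb F_2$ of the monomials indexed by a family $\mathcal A$, then over the integers
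$$(-1)^{p(a)}=\prod_{A\in\mathcal A}(1-2a^A).$$
A monomial of degree $d$ can arise here only from a product of at least $d/D$ of the terms $-2a^A$. Its coefficient is therefore divisible by $2^{\lceil d/D\rceil}$.

By (6), every coefficient of $2^hF_j$ in degree greater than $\Delta$ is divisible by $2^{h+k}$. The corresponding coefficient of $F_j$ vanishes modulo $2^k$. For $|A|\le\Delta$, let $U_{iA}=a_i^A$, and let $V_{Aj}$ be the coefficient of $a^A$ in $F_j$, reduced modulo $2^k$. Möbius inversion computes each coefficient from $2^{|A|}\le R$ values of $F_j$. ∎

We now check that $R$ is small. Write $\Delta\le C_1k$, $\rho=m/\log n\ge1$ and $c'=C_1c\le1$. The choice of $k$ gives $\Delta\le c'\log n/\log(2\rho)\le m$. Since $x\mapsto x\log(em/x)$ is increasing on $(0,m]$,
$$\log R\le\frac{c'\log n}{\log(2\rho)}\,\log\frac{e\rho\log(2\rho)}{c'}\le c'\Big(2+\log\frac e{c'}\Big)\log n.$$
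For a small enough constant $c$, both $R$ and $2^k$ are at most $n^{0.05}$.

### A.5 Step 5: From residues to exact products

The key consists of the pairs $(U,V)$ and the nonzero entries of $W-\widetilde W$. By (5), the latter matrix can be applied in time $\tilde O(n^2/2^k)$. After splitting $x$ into signs and binary digits, it remains to compute $Mx$ for Boolean $x$.

Let $w=2^k-1$, and partition the columns into $N=\lceil n/w\rceil$ blocks of size at most $w$. Form the $R\times N$ matrix $X$ whose column for block $B$ is $\sum_{j\in B}x_jV_{\cdot j}$. This takes time $\tilde O(nR)$. By Proposition 2,
$$(UX)_{iB}\equiv\sum_{j\in B}M_{ij}x_j\pmod{2^k}.$$
The right-hand side lies in $\{0,\dots,2^k-1\}$, so its residue determines it exactly. Adding these residues as integers over all blocks gives $(Mx)_i$.

To compute $UX$, split $U$ into at most $w$ groups of $N$ rows, padding with zeros if necessary. Since $R\le n^{0.05}\le N^{0.1}$, Lemma 1 handles each group in time $\tilde O(N^2)$. The total time is
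$$\tilde O(nR+wN^2)=\tilde O(n^2/2^k).$$
The same algorithm applies to $M^\top\equiv V^\top U^\top$. This proves (ii), and Theorem 1. ∎

## B Proof of Theorem 2: sparse plus low-rank matrices in the pseudorandom regime

Choose $\gamma'>\gamma$ and $\alpha>1/\beta$ with $\alpha+\gamma'<2$. Set $m=\lceil\log^\alpha n\rceil$ and $k=\lceil\log^{\gamma'}n\rceil$. Then $\mathrm{LPN}(1,m,\eta)$ holds and $k=o(\log n)$, so Steps 1–3 apply with $D=1$. They provide a matrix $W$ satisfying (i) and an approximation $\widetilde W$ satisfying (5).

Condition on the trees, which are independent of the points $a_i$. By (6), each column of $\widetilde W$ is a rational combination of at most $q4^h$ characters
$$\chi_A(a)=(-1)^{t_A(a)},\qquad t_A(a)=\sum_{l\in A}a_l,$$
evaluated at the points.

Put $\sigma=\sqrt{m(h+k)}$. Let $P_A$ be the polynomial of degree at most $2\sigma$ that interpolates $(-1)^t$ at all integers $t$ within distance $\sigma$ of $|A|/2$. For uniform $a$, Hoeffding's inequality gives
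$$\mathbb P\big(P_A(t_A(a))\ne\chi_A(a)\big)\le2e^{-2(h+k)}.$$
Define $L$ by replacing every $\chi_A$ in $\widetilde W$ with $P_A\circ t_A$. There are $n^{o(1)}$ characters per column, so this takes polynomial time.

Every column of $L$ lies in the real span of the vectors $(a_i^A)_{i\le n}$ with $|A|\le2\sigma$. Since $\sigma=O(\log^{(\alpha+\gamma')/2}n)$ and $\alpha+\gamma'<2$,
$$\operatorname{rank}L\le(m+1)^{2\sigma}=n^{o(1)}.$$

Each entry of $L$ differs from that of $\widetilde W$ with probability at most $2q4^he^{-2(h+k)}\le q2^{-k}$. Given the trees, the rows are independent. By the Chernoff bound, at most $2q2^{-k}n^2$ entries differ, except with negligible probability. Together with (5), this shows that $S=W-L$ has
$$O(2^{-k}n^2\log n)\le n^2\,2^{-(\log n)^\gamma}$$
nonzero entries for large $n$. ∎

## C Lemmas used in the proofs

**Lemma 1 (Coppersmith, 1982; see Williams, 2014).** *The integer product of Boolean matrices of sizes $N\times R$ and $R\times N$, with $R\le N^{0.1}$, can be computed in time $N^2\,\mathrm{polylog}(N)$.*

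Splitting entries into binary digits extends this to $O(\log N)$-bit entries.

**Lemma 2 (Warren, 1968; Pollack & Roy, 1993).** *A family of $Q$ real polynomials of degree at most $d$ in $v\le Q$ variables realizes at most $(8edQ/v)^v$ sign vectors in $\{-,0,+\}^Q$.*

**Lemma 3 (Ben-Eliezer et al., 2012).** *There are absolute constants $c_1,c_2>0$ such that the following holds for $D\le m/2$. If $p$ is a uniform polynomial of degree at most $D$ on $\mathbb F_2^m$ and $\mathrm{bias}(p)=\mathbb E_a(-1)^{p(a)}$, then*
$$\mathbb P\big(|\mathrm{bias}(p)|>2^{-c_1m/D}\big)\le2^{-c_2\binom m{\le D}}.$$

## D Evidence concerning the noisy polynomial hypothesis

The last row of the table in Section 2.1 concerns random Reed–Muller codewords, observed with noise at $2^{m/K}$ random positions. The secret has $\Theta(m^D)$ bits, and the hypothesis asks only for hardness beyond $2^{O(m)}$. It is not true for all parameters, since algebraic decoders succeed when $\eta$ is sufficiently small in terms of $D$ and $K$ (compare Saptharishi et al., 2017). Theorem 1 needs just one choice of constants, and it allows $\eta$ to be arbitrarily close to $1/2$. The following unconditional statement rules out parity tests.

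**Proposition 3.** *Let $D\ge3$, $K\ge2D/c_1$ and $m=\lceil K\log n\rceil$. With probability $1-O(1/n)$ over the points, every nonempty parity of the noisy labels has negligible bias.*

*Proof.* Call a nonempty set $I\subseteq[n]$ *dependent* if $\sum_{i\in I}p(a_i)=0$ for every $p$ of degree at most $D$. The parity of the labels in $I$ has bias $(1-2\eta)^{|I|}$ if $I$ is dependent, and zero otherwise. Averaging $(-1)^{\sum_{i\in I}p(a_i)}$ over $p$ and the points, and applying Lemma 3, gives
$$\mathbb P(I\text{ is dependent})=\mathbb E_p\,\mathrm{bias}(p)^{|I|}\le n^{-2|I|}+2^{-c_2\binom m{\le D}}.$$
Put $t=\lfloor c_2\binom m{\le D}/\log n\rfloor-1=\Omega(\log^2n)$. By a union bound, a dependent set of size at most $t$ exists with probability $O(1/n)$. Otherwise every bias is at most $(1-2\eta)^t$. ∎
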